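# One Concentration Step Suffices for Time-Sensitive Weight Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Time-sensitive Weight Averaging (TWA) handles temporal distribution shift by letting a selector choose, for each timestamp, a convex combination of model snapshots. Its main theorem bounds future risk by a robust empirical risk, a temporal complexity and several error terms. The existing proof uses seven lemmas and quotes two uniform convergence results, a VC bound and a flat-minima bound based on a cover of parameter space. We show that the second result is unnecessary. One estimate of the past risks, followed by one chain of inequalities, gives the theorem with its original constants. We also prove that estimate, using only the Sauer–Shelah lemma and Hoeffding's lemma. The argument yields a stronger bound, with no covering term, plain empirical risk in place of robust risk, and half the failure probability.

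## 1 Introduction

Temporal Domain Generalization (TDG) asks how a model trained on past data will perform after the distribution has drifted. The TWA paper (Anonymous, n.d.) answers this for weight averages whose coefficients depend on time. The proof of its Theorem 1 has two parts. First, seven lemmas compare future risk with true past risk, by introducing a population discrepancy and estimating it with a VC bound. Second, a separate concentration argument compares true past risk with robust empirical risk, using a cover of parameter space and a lemma from SWAD (Cha et al., 2021).

Our proof rests on two observations. **1) One event controls every error.** Once the empirical risk in each time-bin is accurate for all averaging coefficients, it is accurate along every selector. Robust risk is at least empirical risk, so the second part of the original proof can be deleted. This costs one extra copy of the VC error. The stated bound already contains that copy, because the original proof adds it in its last step in order to collect terms. **2) One pair of selectors is enough.** We apply the definition of temporal complexity directly to the given selector and the best one, so no population discrepancy has to be defined or estimated.

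This paper contributes:

- A self-contained proof of TWA's Theorem 1 with a single lemma, which proves the VC bound that the original argument quotes.
- A stronger bound from the same proof. TWA's Theorems 2 and 3 also follow in a few lines.

## 2 Related Work

**Weight Averaging.** The closest work is Appendix D of the TWA paper, which contains the only earlier proof of the theorem that we know of. We reuse three of its elementary ideas and derive each in full: binning time, bounding the error of linear extrapolation, and bounding a risk gap through the oracle risk. Its robust risk and covering term come from SWAD, whose flatness analysis is examined critically by Rame et al. (2022). Liu et al. (2025) study temporal weight averaging through a bias-variance-covariance-locality decomposition, which is a different kind of guarantee.

**Bounds under Distribution Shift.** Comparing a hypothesis with one that is good on both source and target is the method of Ben-David et al. (2010). Both TWA's proof and ours follow it. Mohri & Muñoz Medina (2012) develop discrepancy bounds for drifting distributions.

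**Uniform Convergence.** Our lemma is a form of the inequality of Vapnik & Chervonenkis (1971). Enlarging the ghost sample to improve constants goes back to Devroye (1982), and permuting several copies of each observation is taken from Catoni (2004). We only specialize this technique: three ghost copies give the constants that TWA requires.

## 3 A Direct Analysis of TWA

Sec. 3.1 recalls the setting, and Sec. 3.2 proves the concentration lemma. Sec. 3.3 proves the main theorem. Sec. 3.4 records what else the proof gives.

### 3.1 Definitions and Assumptions

The setting is that of TWA, in lighter notation. As usual, all functions and suprema are taken to be measurable.

#### 3.1.1 Data Distribution

The past is $[0,T_{\mathcal P}]$ and the future is $(T_{\mathcal P},T_{\mathcal P}+T_{\mathcal F}]$. We write $E_{\mathcal P}$ and $E_{\mathcal F}$ for uniform averages over $t$ in these intervals. Data at time $t$ have law $\sum_{h=1}^H D(x,y|h)D(h|t)$. For constants $\eta,\rho\ge 0$ and $0<\tau\le T_{\mathcal P}$, and times $t'>t$, the vector of mixing probabilities satisfies

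$$\|D(\cdot|t')-D(\cdot|t)\|_1\le\eta(t'-t),\tag{1}$$

$$\left\|\frac{D(\cdot|t')-D(\cdot|t)}{t'-t}-\frac{D(\cdot|t)-D(\cdot|t-\tau)}{\tau}\right\|_1\le\rho(t'-t).\tag{2}$$

There are $m$ training points $(x_i,t_i,y_i)$. Put $n:=\sqrt m$, split the past into $n$ equal bins, and let $B(t)$ be the bin containing $t$. As in TWA, each bin holds exactly $n$ points. The points are independent, and each $t_i$ is uniform in its bin.

#### 3.1.2 Loss and Risk Terms

Fix snapshots $\theta_1,\dots,\theta_K$ in the model space $\Theta\subset\mathbb R^d$, and a class $\Phi$ of selectors mapping times to the simplex $\Delta_K$. For $\mu\in\Delta_K$, let $\theta_\mu:=\sum_k\mu_k\theta_k$. All risks use the 0-1 loss.

- $\zeta(\mu,t)$ is the true risk of $\theta_\mu$ at time $t$.
- $\hat\xi^t(\mu)$ is its empirical risk on the points of $B(t)$.
- The **robust risk** $\hat\xi^{\gamma,t}(\mu)$ is the largest empirical risk on those points of a model $\theta_\mu+\beta$ with $\|\beta\|\le\gamma$.
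- The **risk curve** of a selector is $r_\phi(t):=\zeta(\phi(t),t)$. Its future risk is $\mathcal E_{D_{\mathcal F}}(\phi):=E_{\mathcal F}\,r_\phi$.
- The **best-in-family selector** $\phi^*$ minimizes $\mathcal E_{D_{\mathcal P\cup\mathcal F}}(\phi):=\frac12(E_{\mathcal P}\,r_\phi+E_{\mathcal F}\,r_\phi)$ over $\Phi$.
- The **oracle risk** is $\lambda^*:=E_{\mathcal P}\inf_{\mu}\zeta(\mu,t)$.

Let $v_e$ be the VC-dimension of the convex hull $\{\theta_\mu:\mu\in\Delta_K\}$. With more than two labels, this means the VC-dimension of its loss class. For $\delta\in(0,1)$, put

$$\varepsilon:=\sqrt{\frac{4v_e\ln(en/v_e)+\ln(4n/\delta)}{n}},\qquad a:=\eta\frac{T_{\mathcal P}}n+\varepsilon.\tag{3}$$

As in the VC bound that TWA quotes, this expression is meant for $v_e\le n$, and a larger $v_e$ is to be replaced by $n$. TWA leaves this standard convention implicit. Appendix A shows that it cannot simply be dropped. For $v_e=0$, we read $v_e\ln(en/v_e)$ as $0$.

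#### 3.1.3 Temporal Complexity

For a future time $t$, put $u:=(t-T_{\mathcal P})/\tau$. The **estimated risk curve**, which TWA denotes by $\hat\aleph_{\mathcal P}$ and $\hat\aleph_{\mathcal F}$, is

$$\hat r_\phi(t):=\begin{cases}\hat\xi^t(\phi(t)),&t\le T_{\mathcal P},\\[2pt](1+u)\,\hat\xi^{T_{\mathcal P}}(\phi(t))-u\,\hat\xi^{T_{\mathcal P}-\tau}(\phi(t)),&t>T_{\mathcal P}.\end{cases}\tag{4}$$

The **temporal complexity** is

$$\hat d=\hat d_{\Phi\Gamma\Phi}:=\sup_{\phi,\psi\in\Phi}\Big(E_{\mathcal F}|\hat r_\phi-\hat r_\psi|-E_{\mathcal P}|\hat r_\phi-\hat r_\psi|\Big).\tag{5}$$

### 3.2 Lemma

We use two textbook facts.

- **Sauer–Shelah lemma** (Sauer, 1972; Shelah, 1972). A class of binary functions with VC-dimension $v\le n$ realizes at most $(en/v)^v$ patterns on any $n$ points. With $v$ replaced by $n$, the bound holds for every class, since $2^n\le e^n$.
- **Hoeffding's lemma** (Hoeffding, 1963). If $X$ takes values in $[0,1]$, then $\mathbb E\,e^{s(X-\mathbb EX)}\le e^{s^2/8}$ for all real $s$.

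**Lemma 1.** *Let $z_1,\dots,z_n$ be independent, and let $\mathcal G$ be a class of $\{0,1\}$-valued functions realizing at most $S$ patterns on any $n$ points. Put $Z:=\sup_{g\in\mathcal G}\big|\sum_i(g(z_i)-\mathbb E g(z_i))\big|$. Then, for every $\varepsilon>0$,*

$$\Pr(Z>n\varepsilon)\le 2S^4e^{-n\varepsilon^2}.$$

*Proof.* Form an $n\times4$ array of independent entries whose $i$-th row consists of $z_{i1}=z_i$ and three copies with the same law. Let

$$W_g:=\sum_{i=1}^n\Big(g(z_{i1})-\frac14\sum_{k=1}^4g(z_{ik})\Big).$$

Given the first column, $W_g$ has mean $\frac34\sum_i(g(z_i)-\mathbb Eg(z_i))$. Jensen's inequality therefore gives the first step of

$$\mathbb E\,e^{9\varepsilon Z/4}\le\mathbb E\sup_g e^{3\varepsilon|W_g|}\le 2S^4e^{9n\varepsilon^2/8}.\tag{6}$$

For the second step, shuffle each row independently and uniformly, which preserves the law of the array. Condition on the unshuffled array. The class realizes at most $S$ patterns on each column, hence at most $S^4$ on the array. For each pattern, the shuffled $W_g$ is a sum of $n$ independent centered Bernoulli variables, so $\mathbb E\,e^{\pm3\varepsilon W_g}\le e^{9n\varepsilon^2/8}$ by Hoeffding's lemma. Summing over patterns and both signs proves (6).

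Markov's inequality now gives $\Pr(Z>n\varepsilon)\le2S^4e^{-9n\varepsilon^2/8}\le 2S^4e^{-n\varepsilon^2}$. □

### 3.3 Restatement and Proof of Theorem 1

**Theorem 1** (TWA, Theorem 1)**.** *Suppose $\Theta$ is covered by $N:=\lceil(\operatorname{diam}(\Theta)/\gamma)^d\rceil$ sets with VC-dimensions $v_1,\dots,v_N$, and put*

$$C:=\max_j\sqrt{\frac{v_j\ln(en/v_j)+\ln(4Nn/\delta)}{n}}.$$

*With probability at least $1-\delta$, every $\phi\in\Phi$ satisfies*

$$\begin{aligned}\mathcal E_{D_{\mathcal F}}(\phi)\le{}&E_{\mathcal P}\,\hat\xi^{\gamma,t}(\phi(t))+C+2\big(\mathcal E_{D_{\mathcal P\cup\mathcal F}}(\phi^*)-\lambda^*\big)\\&+\hat d+2\Big(\frac52+\frac{T_{\mathcal F}}\tau\Big)a+\frac23\rho T_{\mathcal F}^2.\end{aligned}\tag{7}$$

*Proof.* The risk $\zeta(\mu,t)$ is the inner product of $D(\cdot|t)$ with the vector of risks of $\theta_\mu$ on the $H$ components. That vector lies in $[0,1]^H$ and does not depend on $t$. Hence (1) and (2) also hold with $\zeta(\mu,\cdot)$ in place of the mixing probabilities.

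**Past.** Apply Lemma 1 in each bin to the losses of the models $\theta_\mu$, with $S=(en/v_e)^{v_e}$. By (3), each of the $n$ bins fails with probability at most $\delta/(2n)$. The mean of $\hat\xi^t(\mu)$ is the average of $\zeta(\mu,\cdot)$ over $B(t)$, which by (1) is within $\eta T_{\mathcal P}/n$ of $\zeta(\mu,t)$. So with probability at least $1-\delta/2$,

$$|\hat\xi^t(\mu)-\zeta(\mu,t)|\le a\quad\text{for all }\mu\in\Delta_K\text{ and }t\in[0,T_{\mathcal P}].\tag{8}$$

Assume (8) from now on. The rest of the proof is deterministic.

**Future.** For $t>T_{\mathcal P}$, condition (2) at the times $T_{\mathcal P}$ and $t$ gives

$$\big|(1+u)\,\zeta(\mu,T_{\mathcal P})-u\,\zeta(\mu,T_{\mathcal P}-\tau)-\zeta(\mu,t)\big|\le\rho(t-T_{\mathcal P})^2.$$

By (8), replacing the two past risks by their empirical versions adds an error of at most $(1+2u)a$. For any selector $\psi$, take $\mu=\psi(t)$ here and in (8), and average over $t$:

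$$E_{\mathcal P}|\hat r_\psi-r_\psi|\le a,\qquad E_{\mathcal F}|\hat r_\psi-r_\psi|\le b:=\Big(1+\frac{T_{\mathcal F}}\tau\Big)a+\frac13\rho T_{\mathcal F}^2.\tag{9}$$

**Comparison.** Both $r_\phi(t)$ and $r_{\phi^*}(t)$ are at least $\inf_\mu\zeta(\mu,t)$. We use this, with $|p-q|=p+q-2\min(p,q)$, in the fourth line below. The second line is (5), and the others are (9).

$$\begin{aligned}
E_{\mathcal F}(r_\phi-r_{\phi^*})
&\le E_{\mathcal F}|\hat r_\phi-\hat r_{\phi^*}|+2b\\
&\le E_{\mathcal P}|\hat r_\phi-\hat r_{\phi^*}|+\hat d+2b\\
&\le E_{\mathcal P}|r_\phi-r_{\phi^*}|+\hat d+2a+2b\\
&\le E_{\mathcal P}\,r_\phi+E_{\mathcal P}\,r_{\phi^*}-2\lambda^*+\hat d+2a+2b\\
&\le E_{\mathcal P}\,\hat r_\phi+E_{\mathcal P}\,r_{\phi^*}-2\lambda^*+\hat d+3a+2b.
\end{aligned}\tag{10}$$

Add $E_{\mathcal F}\,r_{\phi^*}$ to both sides and substitute for $b$:

$$\begin{aligned}\mathcal E_{D_{\mathcal F}}(\phi)\le{}&E_{\mathcal P}\,\hat\xi^{t}(\phi(t))+2\big(\mathcal E_{D_{\mathcal P\cup\mathcal F}}(\phi^*)-\lambda^*\big)\\&+\hat d+2\Big(\frac52+\frac{T_{\mathcal F}}\tau\Big)a+\frac23\rho T_{\mathcal F}^2.\end{aligned}\tag{11}$$

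This implies (7), because $C\ge0$ and the choice $\beta=0$ shows that $\hat\xi^t\le\hat\xi^{\gamma,t}$. □

### 3.4 Statement and Proof of the Refinements

**Corollary 1.** *With probability at least $1-\delta/2$, every $\phi\in\Phi$ satisfies (11).*

*Proof.* We derived (11) from the event (8) alone. □

This contains TWA's Theorem 2, which is (7) with $C$ computed from a cover of the convex hull of the snapshots. The next statement is TWA's Theorem 3.

**Corollary 2.** *Let $v_s\le m$ be the VC-dimension of the predictors $(x,t)\mapsto\theta_{\phi(t)}(x)$, $\phi\in\Phi$, and let $\hat{\mathcal E}(\phi)$ be the empirical risk of such a predictor on all $m$ points. With probability at least $1-\delta$, every $\phi\in\Phi$ satisfies (11) with the first term on the right replaced by*

$$\hat{\mathcal E}(\phi)+\sqrt{\frac{4v_s\ln(em/v_s)+\ln(4/\delta)}{m}}.\tag{12}$$

*Proof.* The mean of $\hat{\mathcal E}(\phi)$ is $E_{\mathcal P}\,r_\phi$. Apply Lemma 1 to all $m$ points with $S=(em/v_s)^{v_s}$. With probability at least $1-\delta/2$, the quantity (12) is at least $E_{\mathcal P}\,r_\phi$ for every $\phi$. On the intersection of this event with (8), substitute this bound into the fourth line of (10). □

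## 4 Conclusion

TWA's generalization theorem follows from uniform accuracy of the binned empirical risks and one chain of triangle inequalities. The cover of parameter space and the flat-minima lemma are not needed. Since (11) is at least as tight as (7) for every radius $\gamma$, the theorem does not by itself show a benefit of flat minima.

**Limitations.** Like the original proof, ours treats the snapshots as fixed before sampling and assumes equally populated bins. If the snapshots are trained on the same sample, the proof applies with $v_e$ replaced by the VC-dimension of a fixed class that contains all their averages.

## References

Anonymous. Time-sensitive weight averaging for practical temporal domain generalization. Manuscript under double-blind review, n.d.

Shai Ben-David, John Blitzer, Koby Crammer, Alex Kulesza, Fernando Pereira, and Jennifer Wortman Vaughan. A theory of learning from different domains. *Machine Learning*, 79:151–175, 2010.

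Olivier Catoni. Improved Vapnik Cervonenkis bounds. arXiv:math/0410280, 2004.

Junbum Cha, Sanghyuk Chun, Kyungjae Lee, Han-Cheol Cho, Seunghyun Park, Yunsung Lee, and Sungrae Park. SWAD: Domain generalization by seeking flat minima. In *NeurIPS*, 2021.

Luc Devroye. Bounds for the uniform deviation of empirical measures. *Journal of Multivariate Analysis*, 12:72–79, 1982.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Aoming Liu, Kevin Miller, Venkatesh Saligrama, Kate Saenko, Boqing Gong, Ser-Nam Lim, and Bryan A. Plummer. Scaling up temporal domain generalization via temporal experts averaging. In *EMNLP*, 2025. arXiv:2509.26045.

Mehryar Mohri and Andrés Muñoz Medina. New analysis and algorithm for learning with drifting distributions. In *Algorithmic Learning Theory*, 2012.

Alexandre Rame, Matthieu Kirchmeyer, Thibaud Rahier, Alain Rakotomamonjy, Patrick Gallinari, and Matthieu Cord. Diverse weight averaging for out-of-distribution generalization. In *NeurIPS*, 2022.

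Norbert Sauer. On the density of families of sets. *Journal of Combinatorial Theory, Series A*, 13:145–147, 1972.

Saharon Shelah. A combinatorial problem; stability and order for models and theories in infinitary languages. *Pacific Journal of Mathematics*, 41:247–261, 1972.

Vladimir Vapnik and Alexey Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16:264–280, 1971.

## A The Convention on VC-Dimensions

This appendix is not used in the proof. It shows that (7) can fail if VC-dimensions above $n$ are inserted into the formulas literally.

Let $v:=\lfloor en\rfloor$, $w:=\lfloor2en\rfloor$, $T_{\mathcal P}=T_{\mathcal F}=\tau=1$ and $\gamma=\delta=1/4$. The input space is $\{1,\dots,w\}$. At every time, $x$ is uniform on $\{1,\dots,v\}$ and $y$ is an independent fair bit. Thus $\eta=\rho=0$, and every true risk is $1/2$.

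Take $\Theta=[0,2^w-1]$, and let $\theta(x)$ be the $x$-th least significant bit of $\lfloor\theta+1/2\rfloor$. Use the snapshots $0$ and $2^v-1$, and let every member of the cover equal $\Theta$. Then $v_e=v$, $v_j=w$ and $N=4(2^w-1)$. Both $v\ln(en/v)$ and $w\ln(2en/w)$ lie in $[0,1]$, so the literal values of $\varepsilon$ and $C$ tend to $0$ as $n\to\infty$.

Let $\Phi$ consist of the selectors that are constant on each bin and equal one fixed vector throughout the future. Then $\hat d=0$, and (7) asserts that every selector has average robust risk at least $1/2-o(1)$.

In each bin, choose an integer in $[0,2^v-1]$ that fits the first label observed for each input. Its robust risk equals its empirical risk, because a perturbation of size $1/4$ does not change the rounding. Its number of errors is at most the number of pairs in the bin with equal inputs and different labels, whose mean is $\binom n2/(2v)\le n/8$. By Markov's inequality, the resulting selector has average robust risk below $1/4$ with probability at least $1/2$. For large $n$, the literal bound therefore fails with probability at least $1/2>\delta$.
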